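# GSOS Revisited: A Short Convergence Proof, Counterexamples and a Repair for Gauss-Seidel Operator Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the convergence theorem for the Gauss-Seidel Operator Splitting (GSOS) algorithm of Shen, Liu, Yuan and Ma (2017). The theorem cannot be proved in its published generality, because it is false. We show that it holds for a scaling operator $H$ if and only if $H$ is self-adjoint, and that GSOS can fail to converge on a fused Lasso problem in three variables. We then repair the iteration. The repair keeps the Gauss-Seidel sweep and all the published stepsizes, and it equals GSOS when $H$ is self-adjoint. For every admissible $H$, we prove that the repaired iteration converges and satisfies the published descent inequality with the same norm and constant. The proof rests on one inequality for the residual. In particular, it proves the published theorem for every $H$ for which that theorem is true.

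## 1. Introduction

We consider the problem

$$\min_{\xi\in\mathcal X}\ f(\xi)+\sum_{i=1}^n g_i(\xi),\tag{1}$$

where $\mathcal X$ is a Euclidean space, each $g_i$ is proper, lower semicontinuous and convex, and $f$ is convex with an $L$-Lipschitz gradient. Overlapping group Lasso and graph-guided fused Lasso are typical instances.

The generalized forward-backward method (Raguet et al., 2013) solves (1) by evaluating the $n$ proximal mappings in parallel. Shen et al. (2017), cited below as [S], proposed GSOS, which evaluates them in sequence through a block lower triangular operator $H$ and chooses the relaxation adaptively. Their main result, [S, Theorem 1], asserts a descent inequality and convergence whenever $H+H^*\succ0$. Their argument builds a generalized Eckstein-Bertsekas operator, proves its maximal monotonicity, compares three enlarged graphs, and recasts GSOS as an inexact proximal point method.

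That theorem is false as stated, so we prove the following instead.

- For self-adjoint $H$, it holds in full and has a short proof (Corollary 1).
- For every other $H$, it fails on some instance (Theorem 3). With the operators used in the experiments of [S], GSOS can return a wrong point or fail to converge (Propositions 2 and 3).
- For every $H$, the same short proof gives both conclusions for a repaired Gauss-Seidel iteration (Theorem 1).

The closest earlier proof is the direct analysis by Aragón-Artacho & Torregrosa-Belén (2022) of the three-operator splitting of Davis & Yin (2017). Our residual inequality adapts the monotonicity computation in their Lemma 3.2. With a scalar constant, it amounts to the conical averagedness proved by Dao & Phan (2021). The repair adds and subtracts the skew part of $H$, a device that Briceño-Arias & Davis (2018) used for forward-backward-half forward splitting. Latafat & Patrinos (2017) also treat triangular preconditioners. Our nonconvergence example reduces the iteration to a linear recursion, as Chen et al. (2016) did for three-block ADMM. We know of no earlier correction of [S].

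The simplification lies in what the proof omits. It uses no enlargement or inexact proximal framework, unlike [S] and Shen et al. (2018). It uses no convergence theorem for averaged operators, unlike Raguet et al. (2013) and Davis & Yin (2017). Compared with the direct analysis above, it replaces cocoercivity and Young's inequality by a two-line estimate that covers both adaptive stepsize rules. It also needs neither monotonicity of the residual norms nor an auxiliary maximal monotone operator. That analysis treats general operators and more general relaxation sequences, but only below a fixed bound, which the adaptive stepsizes can exceed.

Section 2 fixes notation and states the published claim. Section 3 gives the repaired algorithm and its convergence, Section 4 gives the counterexamples, and Section 5 concludes. All proofs are in the supplementary material after the references, and none uses a result of [S].

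## 2. Preliminaries and Notations

Let $\mathcal Y=\mathcal X^n$, $E\xi=(\xi,\dots,\xi)$ and $\mathcal V=E\mathcal X$, so that $\mathcal V^\perp=\ker E^*=\{u:\sum_i u_i=0\}$. Put

$$A=\tfrac1nE^*,\qquad C=A^*\circ\nabla f\circ A,\qquad g(y)=\sum_i g_i(y_i).$$

We assume that $\mathcal S=[\nabla f+\sum_i\partial g_i]^{-1}(0)$ is nonempty, as any claim of convergence to $\mathcal S$ requires. Its points minimize (1).

A block lower triangular operator $H$ on $\mathcal Y$ is *admissible* if $H+H^*\succ0$. We write

$$M=\tfrac12(H+H^*),\qquad K=\tfrac12(H-H^*),\qquad H^{-*}=(H^*)^{-1},$$

and $\langle a,b\rangle_Q=\langle a,Qb\rangle$, $\|a\|_Q^2=\langle a,Qa\rangle$. The norm written $\|\cdot\|_{\mathcal R^{-1}}$ in [S], where $\mathcal R=H^{-*}$, is $\|\cdot\|_M$. The operators $E^*HE$ and $E^*H^*E$ are invertible because their symmetric part is positive definite.

We use two standard facts: $\partial g$ is monotone, and $(H+\partial g)^{-1}$ is everywhere defined, single-valued and Lipschitz (Briceño-Arias & Davis, 2018, Proposition 3.1). Since $H$ is triangular, one Gauss-Seidel sweep evaluates this inverse.

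As in [S], we are given self-adjoint operators $0\preceq\Sigma\preceq\widehat\Sigma\preceq LI$ with

$$\tfrac12\|p-q\|_\Sigma^2\le f(p)-f(q)-\langle\nabla f(q),p-q\rangle\le\tfrac12\|p-q\|^2_{\widehat\Sigma}\qquad(p,q\in\mathcal X).\tag{2}$$

**Lemma 1.** *For all $p,q,h\in\mathcal X$,*

$$\langle\nabla f(p)-\nabla f(q),\,p-q-h\rangle\ge-\tfrac14\|h\|_{\widehat\Sigma}^2.$$

For $\widehat\Sigma=LI$, this is the known estimate behind Svaiter (2014, Lemma 2.2). It implies both estimates of [S, Proposition 1].

**Definition 1.** *GSOS* [S, Algorithm 1] *is the iteration*

$$\begin{aligned}x^k&=E(E^*HE)^{-1}E^*Hz^k,\\ y^k&=(H+\partial g)^{-1}\big(H(2x^k-z^k)-Cx^k\big),\\ z^{k+1}&=z^k+(1+\theta_k)(y^k-x^k),\end{aligned}\tag{3}$$

*with output $\omega^k=(E^*H^*E)^{-1}E^*H^*z^k$.*

The stepsizes are those of [S, (14)]. Fix $\sigma\in(0,1)$, let $Q_1=LI$ and $Q_2=2\widehat\Sigma-\Sigma$, and choose numbers $\theta^{\mathrm{fix}j}$ with

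$$\theta^{\mathrm{fix}j}>-1,\qquad A^*Q_jA\preceq2(\sigma-\theta^{\mathrm{fix}j})M\qquad(j=1,2).\tag{4}$$

At each step, for at least one $j\in\{1,2\}$, require

$$\theta^{\mathrm{fix}j}\le\theta_k\le\sigma-\frac{\|A(x^k-y^k)\|^2_{Q_j}}{2\|x^k-y^k\|_M^2}.\tag{5}$$

The quotient is read as zero if $x^k=y^k$. By (4), the constant choice $\theta_k=\theta^{\mathrm{fix}j}$ always satisfies (5).

Finally, define

$$\begin{aligned}\mathcal P&=\{(x,u)\in\mathcal V\times\mathcal V^\perp:\ -u-Cx\in\partial g(x)\},\\ \Omega&=\{x+H^{-*}u:\ (x,u)\in\mathcal P\}.\end{aligned}\tag{6}$$

This is the zero set $\Omega$ of [S]. Indeed, a pair $(x_1+\mathcal Ry_2,\,x_2-x_1)$ in the graph [S, (11)] has second component zero exactly when $x_1=x_2$, and the linear constraint there then reads $y_1=-y_2$.

**Claim S** ([S, Theorem 1]). *For GSOS with stepsizes (4)–(5):*

*(i) every $z^*\in\Omega$ satisfies*

$$\|z^{k+1}-z^*\|_M^2\le\|z^k-z^*\|_M^2-(1-\sigma)(1+\theta_k)\|x^k-y^k\|_M^2;\tag{7}$$

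*(ii) $z^k$ converges to a point of $\Omega$, and $\omega^k$ converges to a point of $\mathcal S$.*

## 3. Repaired GSOS Algorithm

We first state the algorithm, then the inequality that governs it, and then its convergence and complexity.

---

**Algorithm 1** Repaired GSOS

**Parameters:** an admissible $H$, $\sigma\in(0,1)$, numbers satisfying (4), and $z^0\in\mathcal Y$.

**For** $k=0,1,2,\dots$

1. Set $\omega^k=(E^*H^*E)^{-1}E^*Mz^k$ and $x^k=E\omega^k$.
2. For $i=1,\dots,n$, set
$$y_i^k=(H_{ii}+\partial g_i)^{-1}\Big([M(2x^k-z^k)]_i-\tfrac1n\nabla f(\omega^k)-\sum_{j<i}H_{ij}y_j^k\Big).$$
3. Choose $\theta_k$ by (5) and set $z^{k+1}=z^k+(1+\theta_k)(y^k-x^k)$.

**Output:** $\omega^k$.

---

**Remark 1.**

(1) Step 2 says that $y^k=(H+\partial g)^{-1}(M(2x^k-z^k)-Cx^k)$. Like GSOS, each iteration uses one gradient and one sweep. If $H=H^*$, the two algorithms are identical.

(2) Algorithm 1 is the Davis-Yin iteration in the metric $M$ for the splitting $(N_{\mathcal V}-K)+(\partial g+K)+C$, where $N_{\mathcal V}$ is the normal cone of $\mathcal V$. This explains the formulas, but the proof does not use it.

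Write $\omega(z),x(z),y(z)$ for the results of Steps 1 and 2 at a point $z$, and set

$$d(z)=x(z)-y(z),\qquad \Omega'=M^{-1}H^*\Omega.$$

**Proposition 1.**

*(a) The zero set of $d$ is $\Omega'$, and $\omega(\Omega')=\mathcal S$.*

*(b) For $z,z'\in\mathcal Y$, the differences $\Delta z=z-z'$ and $\Delta d=d(z)-d(z')$ satisfy*

$$\langle\Delta d,\Delta z\rangle_M\ge\|\Delta d\|_M^2-\tfrac14\|A\Delta d\|^2_{\widehat\Sigma}.\tag{8}$$

**Theorem 1.** *For every admissible $H$, the iterates of Algorithm 1 satisfy:*

*(i) inequality (7) holds for every $z^*\in\Omega'$;*

*(ii) $z^k$ converges to a point of $\Omega'$, and $\omega^k$ converges to a point of $\mathcal S$.*

If $H=H^*$, then $\Omega'=\Omega$ and Algorithm 1 is GSOS. Hence:

**Corollary 1.** *Claim S holds whenever $H=H^*$.*

**Remark 2.**

(1) The variable $\tilde z^k=H^{-*}Mz^k$ converges to a point of $\Omega$, and $\omega^k=(E^*H^*E)^{-1}E^*H^*\tilde z^k$. In this variable, Algorithm 1 has the limit set and output formula of [S] for every $H$.

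(2) In a Hilbert space, with $H$ bounded and $M\succeq cI$ for some $c>0$, Theorem 1 holds with weak convergence (Section A.4). Norm convergence can fail there even for the proximal point method (Güler, 1991), which is a special case.

The complexity bound of [S, Theorem 2] also carries over. Let $\underline\theta=\min_j\theta^{\mathrm{fix}j}$.

**Theorem 2.** *In Algorithm 1, for $z^*\in\Omega'$ and $k\ge1$, some $i\in\{1,\dots,k\}$ satisfies*

$$\|x^i-y^i\|_M^2\le\frac{\|z^0-z^*\|_M^2}{(1-\sigma)(1+\underline\theta)\,k},\qquad\|\omega^{i+1}-\omega^i\|^2=O(1/k).$$

## 4. Counterexamples

This section concerns the published iteration (3). We first show that Corollary 1 extends to no other $H$.

**Theorem 3.** *Fix an admissible $H$ and $\sigma\in(0,1)$. Claim S holds for all problem data, starting points and permitted stepsizes if and only if $H=H^*$.*

A self-adjoint block triangular operator is block diagonal. Thus Claim S fails for every $H$ that has a nonzero block below the diagonal.

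**Remark 3.** The obstruction is that $H$ and $M$ define the same quadratic form but different bilinear forms. For GSOS and $z^*\in\Omega$, the computation that proves (8) gives a lower bound on

$$\langle x-y,\,z-z^*\rangle_M+\langle x-y,\,K(z+z^*-2x)\rangle,$$

whereas (7) needs a bound on the first term alone.

The next two examples take $H_{ij}=I$ for all $i\ge j$. This is the experimental choice [S, (18)] with $a=1$ and $\mathcal D=n^2I$.

### 4.1. Two Scalar Quadratics

Let $\mathcal X=\mathbb R$, $f=0$, $g_1(\xi)=\frac12(\xi-1)^2$ and $g_2(\xi)=\frac12(\xi+1)^2$. The unique minimizer is $0$.

**Proposition 2.** *From $z^0=(1,-2)$, and for any stepsizes, GSOS gives $z^k=z^0\notin\Omega$ and $\omega^k=-1$ for all $k$. If $H$ is replaced by $H^*$ in the first line of (3), then $z^0=(1,-5)$ is stationary and $\omega^k=-3$.*

So the failure is not a missing adjoint in the formula for $x^k$.

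### 4.2. Graph-Guided Fused Lasso

On the triangle graph, consider

$$\min_{\xi\in\mathbb R^3}\ \tfrac12(\xi_1+\xi_2+\xi_3)^2+|\xi_1-\xi_2|+|\xi_2-\xi_3|+|\xi_3-\xi_1|.\tag{9}$$

The four terms are $f,g_1,g_2,g_3$ in this order, and the unique minimizer is $0$.

**Proposition 3.** *For (9), the parameters $\sigma=5/6$ and $\theta_k=1/2$ are permitted. From*

$$z^0=\tfrac1{20}\big((-1,5,-4),\,(5,-4,-1),\,(-7,5,2)\big),$$

*none of the GSOS sequences $z^k$, $x^k$, $\omega^k$ converges, and all three stay bounded away from $0$.*

Hence no change of norm, limit set or output formula can rescue Claim S for these parameters.

## 5. Conclusions

The published convergence theorem for GSOS is valid exactly for self-adjoint scaling operators. A change in the linear steps restores its conclusions for all admissible operators while keeping the Gauss-Seidel sweep and the adaptive stepsizes. Both positive results follow from one residual inequality and the expansion of a square. We make no claim about the practical speed of the repaired method.

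## References

Aragón-Artacho, F. J. and Torregrosa-Belén, D. A direct proof of convergence of Davis-Yin splitting algorithm allowing larger stepsizes. *Set-Valued and Variational Analysis*, 30, 2022. arXiv:2108.01318.

Briceño-Arias, L. M. and Davis, D. Forward-backward-half forward algorithm for solving monotone inclusions. *SIAM Journal on Optimization*, 28(4), 2018. arXiv:1703.03436.

Chen, C., He, B., Ye, Y., and Yuan, X. The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent. *Mathematical Programming*, 155:57–79, 2016.

Dao, M. N. and Phan, H. M. An adaptive splitting algorithm for the sum of two generalized monotone operators and one cocoercive operator. *Fixed Point Theory and Algorithms for Sciences and Engineering*, 2021. arXiv:2104.05460.

Davis, D. and Yin, W. A three-operator splitting scheme and its optimization applications. *Set-Valued and Variational Analysis*, 25:829–858, 2017.

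Güler, O. On the convergence of the proximal point algorithm for convex minimization. *SIAM Journal on Control and Optimization*, 29(2):403–419, 1991.

Latafat, P. and Patrinos, P. Asymmetric forward-backward-adjoint splitting for solving monotone inclusions involving three operators. *Computational Optimization and Applications*, 68, 2017. arXiv:1602.08729.

Opial, Z. Weak convergence of the sequence of successive approximations for nonexpansive mappings. *Bulletin of the American Mathematical Society*, 73:591–597, 1967.

Raguet, H., Fadili, J., and Peyré, G. A generalized forward-backward splitting. *SIAM Journal on Imaging Sciences*, 6(3):1199–1226, 2013.

[S] Shen, L., Liu, W., Yuan, G., and Ma, S. GSOS: Gauss-Seidel operator splitting algorithm for multi-term nonsmooth convex composite optimization. In *ICML*, PMLR 70:3125–3134, 2017.

Shen, L., Sun, P., Wang, Y., Liu, W., and Zhang, T. An algorithmic framework of variable metric over-relaxed hybrid proximal extra-gradient method. In *ICML*, PMLR 80, 2018. arXiv:1805.06137.

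Svaiter, B. F. A class of Fejér convergent algorithms, approximate resolvents and the hybrid proximal-extragradient method. *Journal of Optimization Theory and Applications*, 162(1):133–153, 2014.

# Supplementary Material

## A. Proofs for Sections 2 and 3

Sections A.1–A.3 form the complete convergence proof.

### A.1. Proof of Lemma 1

Put $s=h/2$. Convexity and the upper bound in (2) give

$$\begin{aligned}f(p)+\langle\nabla f(p),q+s-p\rangle&\le f(q+s)\le f(q)+\langle\nabla f(q),s\rangle+\tfrac12\|s\|^2_{\widehat\Sigma},\\ f(q)+\langle\nabla f(q),p-s-q\rangle&\le f(p-s)\le f(p)-\langle\nabla f(p),s\rangle+\tfrac12\|s\|^2_{\widehat\Sigma}.\end{aligned}$$

Add the two lines and cancel $f(p)+f(q)$ from the outer expressions. ∎

### A.2. Proof of Proposition 1

Since $\ker E^*=\mathcal V^\perp$, Step 1 selects the unique $x\in\mathcal V$ for which $u=Mz-H^*x$ lies in $\mathcal V^\perp$. Since $2M=H+H^*$, we have $M(2x-z)=Hx-u$. So $x$, $u$, $y$ and $d=x-y$ are uniquely determined by

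$$Mz=H^*x+u,\qquad(x,u)\in\mathcal V\times\mathcal V^\perp,\qquad Hd-u-Cx\in\partial g(y).\tag{10}$$

(a) By (10), $d=0$ exactly when $(x,u)\in\mathcal P$, that is, when $Mz\in H^*\Omega$. Each block of $C(E\omega)$ is $\frac1n\nabla f(\omega)$. Hence $(E\omega,u)\in\mathcal P$ for some $u$ exactly when some subgradients $p_i\in\partial g_i(\omega)$ sum to $-\nabla f(\omega)$, that is, when $\omega\in\mathcal S$.

(b) Let $\Delta$ denote the value at $z$ minus the value at $z'$. Use monotonicity of $\partial g$ in (10), and then Lemma 1 with $p=Ax$, $q=Ax'$, $h=A\Delta d$:

$$\langle H\Delta d-\Delta u,\ \Delta x-\Delta d\rangle\ \ge\ \langle Cx-Cx',\ \Delta x-\Delta d\rangle\ \ge\ -\tfrac14\|A\Delta d\|^2_{\widehat\Sigma}.$$

Since $\Delta u\perp\Delta x$, the left side equals

$$\langle\Delta d,\ H^*\Delta x+\Delta u\rangle-\langle H\Delta d,\Delta d\rangle=\langle\Delta d,\Delta z\rangle_M-\|\Delta d\|_M^2.\qquad∎$$

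### A.3. Proof of Theorems 1 and 2

Put $d^k=d(z^k)$ and $\lambda_k=1+\theta_k\in[1+\underline\theta,\,2)$. Both $Q_1$ and $Q_2$ dominate $\widehat\Sigma$, so either choice in (5) gives

$$\tfrac12\|Ad^k\|^2_{\widehat\Sigma}\le(\sigma-\theta_k)\|d^k\|_M^2.$$

(i) Let $z^*\in\Omega'$, so that $d(z^*)=0$. Expand the square and apply (8):

$$\begin{aligned}\|z^k-z^*\|_M^2-\|z^{k+1}-z^*\|_M^2&=\lambda_k\big(2\langle d^k,z^k-z^*\rangle_M-\lambda_k\|d^k\|_M^2\big)\\&\ge\lambda_k\big((1-\theta_k)\|d^k\|_M^2-\tfrac12\|Ad^k\|^2_{\widehat\Sigma}\big)\\&\ge\lambda_k(1-\sigma)\|d^k\|_M^2.\end{aligned}$$

This is (7).

(ii) Such a $z^*$ exists by Proposition 1(a). By (7), $(z^k)$ is bounded and

$$(1-\sigma)(1+\underline\theta)\sum_{k\ge0}\|d^k\|_M^2\le\|z^0-z^*\|_M^2.\tag{11}$$

Let $\bar z$ be a cluster point. Since $d$ is continuous and $d^k\to0$, we have $\bar z\in\Omega'$. By (7), $\|z^k-\bar z\|_M$ is nonincreasing. It tends to zero along a subsequence, so $z^k\to\bar z$. As $\omega(\cdot)$ is linear, $\omega^k\to\omega(\bar z)\in\mathcal S$.

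For Theorem 2, choose $i\in\{1,\dots,k\}$ minimizing $\|d^i\|_M$. Then use (11) and $\omega^{i+1}-\omega^i=-\lambda_i\,\omega(d^i)$. ∎

### A.4. Proof of Remark 2(2)

Everything through (11) is unchanged. Let a subsequence of $(z^k)$ converge weakly to $\bar z$, and put $\bar d=d(\bar z)$. Apply (8) to $z^k$ and $\bar z$. Along the subsequence, $\Delta z\rightharpoonup0$ and $\Delta d\to-\bar d$ in norm. With (4), this gives

$$0\ge\|\bar d\|_M^2-\tfrac14\|A\bar d\|^2_{\widehat\Sigma}\ge\Big(1-\frac{\sigma-\theta^{\mathrm{fix}1}}2\Big)\|\bar d\|_M^2.$$

The coefficient is positive, so $\bar z\in\Omega'$.

We finish with the argument of Opial (1967). If $\hat z$ is another weak cluster point, then $\|z^k-\bar z\|_M^2$ and $\|z^k-\hat z\|_M^2$ both converge by (7). Hence $\langle z^k,\bar z-\hat z\rangle_M$ converges, and comparing its limits along the two subsequences gives $\bar z=\hat z$. Thus $z^k\rightharpoonup\bar z$ and $\omega^k\rightharpoonup\omega(\bar z)\in\mathcal S$. ∎

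## B. Proofs for Section 4

Here $x$, $y$ and $d=x-y$ come from the published iteration (3). They are uniquely determined by

$$x\in\mathcal V,\qquad H(z-x)\in\mathcal V^\perp,\qquad H(2x-z-y)-Cx\in\partial g(y).\tag{12}$$

### B.1. Proof of Theorem 3

Sufficiency is Corollary 1. Suppose $H\ne H^*$. Take $f=0$, $\Sigma=\widehat\Sigma=0$, $\theta^{\mathrm{fix}1}=\theta^{\mathrm{fix}2}=0$, and $L>0$ small enough for (4). Then $\theta_k=\sigma$ satisfies (5) with $j=2$. For this stepsize, expanding the square shows that (7) at $z^0=z$ is equivalent to

$$\langle d,\ z-z^*-d\rangle_M\ge0.\tag{13}$$

We violate (13) in each of two cases.

*Case 1: $H^{-1}u\ne H^{-*}u$ for some $u\in\mathcal V^\perp$.* Let $g(y)=\frac12\|y-u\|^2$. Then $\mathcal P=\{(0,u)\}$, so we may take $z=z^*=H^{-*}u\in\Omega$. If $d$ were zero, (12) would give $(x,H(z-x))\in\mathcal P$, and so $z=H^{-1}u$, a contradiction. The left side of (13) is therefore $-\|d\|_M^2<0$.

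*Case 2: $H^{-1}=H^{-*}$ on $\mathcal V^\perp$.* By (12), $H(z-x)=H^*(z-x)$, so $M(z-x)\in\mathcal V^\perp$. Thus $x$ is the $M$-orthogonal projection of $z$ onto $\mathcal V$, and $z\mapsto2x-z$ is a bijective $M$-isometry.

Choose $e\in\mathcal Y$ with a single nonzero block and $He\ne H^*e$. The vectors $Me$ and $H^*e$ are distinct and have the same positive inner product with $e$, so they are linearly independent. Hence there is $s\in\mathcal Y$ with

$$\langle s,H^*e\rangle=0,\qquad\langle s,Me\rangle<0.$$

Let $g$ be the indicator of the line $\mathbb Re$. It is block separable, and $z^*=0$ lies in $\Omega$. Choose $z$ with $2x-z=e+s$. Since $Hs\in e^\perp=\partial g(e)$, (12) gives $y=e$. Consequently $z-2d=e-s$, and

$$4\langle d,z-d\rangle_M=\|z\|_M^2-\|z-2d\|_M^2=\|e+s\|_M^2-\|e-s\|_M^2=4\langle s,Me\rangle<0.\qquad∎$$

### B.2. Proof of Proposition 2

Both blocks of $x$ equal $(2z_1+z_2)/3$, while $\omega=(z_1+2z_2)/3$. Also $\mathcal P$ consists of the single pair $x=0$, $u=(1,-1)$, so $\Omega=\{(2,-1)\}$.

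At $z=(1,-2)$ we have $x=0$ and $H(x-z)=(-1,1)=\nabla g(x)$. By (12), $y=x$, so $z$ is stationary, with $\omega=-1$.

In the variant, $x=E\omega$. At $z=(1,-5)$ we have $x=(-3,-3)$ and $H(x-z)=(-4,-2)=\nabla g(x)$, so again $y=x$. ∎

### B.3. Proof of Proposition 3

*Parameters.* Take $L=3$ and $\Sigma=\widehat\Sigma=\mathbf 1\mathbf 1^{\mathsf T}\preceq3I$. Since $2M=I+9A^*A$, we have $A^*Q_jA\preceq3A^*A\preceq\frac23M$. So (4) holds with $\sigma=5/6$ and $\theta^{\mathrm{fix}j}=1/2$. This is also the stepsize prescribed by [S, (19)].

*An invariant plane.* Write $g_i(\xi)=|\langle b_i,\xi\rangle|$ with

$$b_1=(1,-1,0),\qquad b_2=(0,1,-1),\qquad b_3=(-1,0,1).$$

The operator $H$ forms partial sums of blocks. Every block of $x$ equals $(3z_1+2z_2+z_3)/6$, and $\omega=(z_1+2z_2+3z_3)/6$. The following table defines two points $z_{\rm I},z_{\rm II}$ and two candidate vectors $y_{\rm I},y_{\rm II}$. The other rows follow by substitution.

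| | I | II |
|---|---|---|
| $z$ | $(-1,5,-4),\ (5,-4,-1),\ (-7,5,2)$ | $(0,6,-6),\ (12,0,-12),\ (6,-6,0)$ |
| $y$ | $(0,0,0),\ (-4,2,2),\ (-2,4,-2)$ | $(4,4,-8),\ (4,-2,-2),\ (-5,10,-5)$ |
| each block of $x$ | $(0,2,-2)$ | $(5,2,-7)$ |
| $H(2x-z-y)$ | $b_1,\ 5b_2,\ -9b_3$ | $6b_1,\ 0,\ -9b_3$ |
| $x-y$ | $\frac13z_{\rm II}$ | $\frac12z_{\rm II}-z_{\rm I}$ |
| $\omega$ | $(-2,2,0)$ | $(7,-2,-5)$ |

Let $z=\alpha z_{\rm I}+\beta z_{\rm II}$ and $y=\alpha y_{\rm I}+\beta y_{\rm II}$, with $|\alpha|+|\beta|\le\frac19$. The coordinates of each block of $x$ sum to zero, so $Cx=0$. Each block of $y$ satisfies $\langle b_i,y_i\rangle=0$, so $\partial g_i(y_i)=[-1,1]\,b_i$. Therefore

$$H(2x-z-y)=\big((\alpha+6\beta)b_1,\ 5\alpha b_2,\ -9(\alpha+\beta)b_3\big)\in\partial g(y).$$

By (12), this $y$ is the one that GSOS computes. The update $z^+=z-\frac32(x-y)$ becomes

$$\alpha^+=\alpha+\tfrac32\beta,\qquad\beta^+=-\tfrac12\alpha+\tfrac14\beta.\tag{14}$$

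*An invariant ellipse.* Direct expansion shows that (14) preserves

$$\Phi(\alpha,\beta)=2\alpha^2+3\alpha\beta+6\beta^2\ \ge\ \alpha^2+\beta^2.$$

The starting point $(\frac1{20},0)$ has $\Phi=\frac1{200}$. On this ellipse, $|\alpha|+|\beta|\le\sqrt{2\Phi}=\frac1{10}$. By induction, (14) describes every step and the iterates stay on the ellipse.

The only fixed point of (14) is the origin, so $(\alpha_k,\beta_k)$ does not converge. By the table, each of $z^k$, $x^k$ and $\omega^k$ is an injective linear image of $(\alpha_k,\beta_k)$. Hence none converges, and each stays bounded away from $0$. ∎
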